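# The Exact Rate of Weighted Majority Votes of k-NN Classifiers under Noise and Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** The $k$-nearest neighbor classifiers for $k=1,2,\dots$ can be combined in a weighted majority vote. Bellet, Habrard, Morvant and Sebban observed that such a vote often beats a well-tuned single $k$. We determine the size of this advantage for binary problems in dimension $d\ge2$ under three conditions: a minimal mass condition, Tsybakov's noise condition with exponent $\alpha>0$, and a bound on the mass near the Bayes boundary. Let $\gamma(\alpha)=\frac{1+\alpha}{2+d(1+\alpha)}$. With $m$ examples, the best fixed $k$ and the best fixed nonnegative weighting of the neighbors both have worst-case excess risk of order $m^{-\gamma(\alpha)}$. We prove that the best weighted majority vote has order exactly $m^{-\gamma(\alpha+1)}$, so voting is worth one unit of noise exponent. The upper bound is attained by an explicit vote. The lower bound holds for every function of the votes, even one chosen with knowledge of the distribution and the sample. We also show that the harmonic constraint of Bellet et al. is the only power law compatible with nearly optimal votes whose total weight does not vanish.

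## 1 Introduction

Ensemble methods rest on the hope that a weighted vote of several classifiers does better than the best of them. Nearest neighbor classification is a natural place to examine this hope. One training sample yields a whole family of $k$-NN classifiers, and the usual practice keeps only one. Bellet et al. (2014) proposed to let all of them vote. Their algorithm P-MinCq extends the PAC-Bayesian algorithm MinCq (Laviolette et al., 2011), and learns the weights under an *a priori* constraint proportional to $1/k$. On twenty datasets, it had a lower average error than cross-validated $k$-NN.

Their analysis does not explain this gain. It concerns the convergence of the moments of the margin, and it does not apply to voters built on the whole sample. The nearest neighbor literature suggests that the gain should be modest: for smooth distributions, the optimal nonnegative weighting of the neighbors improves only the constant in the excess risk (Samworth, 2012).

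In this paper, we show that voting improves the *exponent*, and we determine by how much. We work in dimension $d\ge 2$ with a class of distributions defined by a minimal mass condition, a noise exponent $\alpha>0$ and a boundary condition (Definition 1). The regression function need not be continuous. The table gives the order of the sample size needed to reach worst-case expected excess risk $\varepsilon$ on this class.

| Family of rules | Sample size |
|---|---|
| $k$-NN with the best fixed $k$ | $\varepsilon^{-d-2/(1+\alpha)}$ |
| Best fixed nonnegative weights on the neighbors | $\varepsilon^{-d-2/(1+\alpha)}$ |
| Best weighted majority vote of the $k$-NN classifiers | $\varepsilon^{-d-2/(2+\alpha)}$ |
| Best function of their outputs, chosen by an oracle | $\varepsilon^{-d-2/(2+\alpha)}$ |

The gap between the first two lines and the last two already appears on one fixed, elementary distribution. It is due to the hard decisions of the voters. If each voter reported its average label instead, a vote with nonnegative weights would fall under the second line.

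The mechanism is as follows. Points near the Bayes boundary need a small $k$, and points with very noisy labels need a large $k$. A vote can partly tell the two situations apart. Where labels are clear, the first $K$ voters tend to be unanimous. Where labels are nearly random, unanimity requires a random walk to keep its sign for $K$ steps, which has probability of order $K^{-1/2}$. Letting unanimous small neighborhoods overrule a large one therefore multiplies the error due to noise by $K^{-1/2}$. Our lower bound shows that, in the worst case, the votes contain no further usable information.

The second part of the paper examines two other ingredients of P-MinCq, on the same class. Its harmonic constraint allows votes of nonvanishing total weight whose exponent is arbitrarily close to optimal. Under any other power law, such votes are not even consistent. Its sample compression setting allows voters built on subsamples. With $s<d(1+\alpha)/2$ disjoint subsamples, the best vote gains exactly $s$ units of noise exponent.

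Section 2 gives the setting and reviews earlier work. Section 3 presents the vote and its guarantees, and Section 4 gives the matching lower bound. Sections 5 and 6 treat the harmonic constraint and subsampled voters. The longer proofs are in the appendices.

## 2 Notations and Background

### 2.1 Preliminaries

The training sample $S$ consists of $m$ i.i.d. examples from a distribution $D$ on $[0,1]^d\times\{-1,+1\}$. We write $\nu$ for the law of $X$, and $\eta(x)=\mathbf E[Y\mid X=x]$. The Bayes classifier $g^*$ equals $+1$ where $\eta\ge0$ and $-1$ elsewhere. The excess risk of a classifier $B$ is
$$\mathcal E_D(B)=\int|\eta(x)|\,\mathbf I[B(x)\ne g^*(x)]\,d\nu(x).$$

Let $y_{(1)},\dots,y_{(m)}$ be the training labels sorted by Euclidean distance to $x$. Ties are broken by independent uniform marks attached to the examples. We set
$$T_k(x)=y_{(1)}+\dots+y_{(k)},\qquad h_k(x)=\operatorname{sign}T_k(x),$$
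with $\operatorname{sign}0=0$. Thus $h_k$ is the $k$-NN classifier. A weight vector $w\in\mathbb R^m$, common to all points $x$, defines a *weighted majority vote* $B_w$ and an *averaging rule* $A_w$:
$$B_w(x)=\operatorname{sign}\sum_k w_kh_k(x),\qquad A_w(x)=\operatorname{sign}\sum_i w_iy_{(i)}.$$

For $x$ in the support of $\nu$, let $\rho(x)$ be the distance from $x$ to the points of the support with the opposite Bayes label, truncated at $1$.

**Definition 1** Let $d\ge2$, $\alpha>0$ and $L\ge1$. The class $\mathcal D=\mathcal D(d,\alpha,L)$ consists of the distributions that satisfy:

- *Minimal mass:* $\nu(\mathrm{Ball}(x,r))\ge r^d/L$ for all $x$ in the support and all $r\le1$.
- *Noise:* $\nu(|\eta|\le t)\le Lt^\alpha$ for all $t>0$.
- *Boundary:* $\nu(\rho\le r)\le Lr$ for all $r>0$.

The first two conditions are standard (Mammen and Tsybakov, 1999; Gadat et al., 2016). The third holds, for instance, when the density is bounded and the Bayes boundary is a Lipschitz hypersurface. It is close to the box-counting condition of Scott and Nowak (2006).

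Throughout, $L$ is at least a constant $L_0(d,\alpha)$, so that $\mathcal D$ contains our examples. The letters $c,C$ denote positive constants that depend only on fixed parameters, such as $d,\alpha,L$. We write
$$\gamma(\alpha)=\frac{1+\alpha}{2+d(1+\alpha)}.$$

To describe the labels around a point $x$, we associate with an example $(X,Y)$ of mark $Z$ the variable
$$U=\nu\{x':\|x'-x\|<\|X-x\|\}+Z\,\nu\{x':\|x'-x\|=\|X-x\|\}.$$
It is uniform on $[0,1]$, and sorting by $U$ almost surely gives the order of the neighbors. The next notion is the effective interior of Chaudhuri and Dasgupta (2014).

**Definition 2** Let $G_x(q)=\mathbf E\big[Y\,\mathbf I[U\le q]\big]$. The point $x$ is *$(p,\Delta)$-interior* if $g^*(x)G_x(q)\ge\Delta q$ for all $q\le p$.

### 2.2 P-MinCq and related results

Given a probability vector $\mathbf P$, P-MinCq searches among the votes $B_w$ with $w_k=2Q_k-P_k$ and $0\le Q_k\le P_k$. These are the *$\mathbf P$-aligned* votes, characterized by $|w_k|\le P_k$. The algorithm minimizes the second moment of the margin $y\sum_kw_kh_k(x)$ for a prescribed first moment. When all $P_k$ are positive, every vote becomes $\mathbf P$-aligned after rescaling (Bellet et al., 2014, Proposition 1).

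Aggregation over $k$ was also studied by Ghosh et al. (2005). For averaging rules, Samworth (2012) found the optimal nonnegative weights, and showed that negative weights improve the rate under additional smoothness. Qiao et al. (2019) analyzed majority votes over disjoint subsamples with one common $k$, and recovered the rate of well-tuned $k$-NN.

A single $k$ is known to be suboptimal for heterogeneous distributions (Gadat et al., 2016; Zhao and Lai, 2021). In particular, Zhao and Lai obtain an exponent of the same form as $\gamma(\alpha)$ for heavy-tailed inputs. The known remedies choose $k$, or the aggregation weights, separately at each query point. They do so from the local density or from the sizes of the label sums (Belomestny and Spokoiny, 2007; Balsubramani et al., 2019; Puchkin and Spokoiny, 2020).

Locally adaptive rules can be faster than the votes considered here. For example, dyadic trees reach $m^{-1/d}$ up to logarithms on box-counting classes (Scott and Nowak, 2006). Our question is what the outputs of the $k$-NN classifiers allow when they are combined in the same way everywhere. We know of no earlier determination of this rate.

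## 3 A Vote That Improves on Every Single k

### 3.1 Limitations of tuning and averaging

**Theorem 1** *For odd $k$ of order $m^{2/(2+d(1+\alpha))}$, we have $\sup_{D\in\mathcal D}\mathbf E\,\mathcal E_D(h_k)\le Cm^{-\gamma(\alpha)}$. Conversely, there is one distribution $D_0\in\mathcal D$, with uniform marginal, such that for every $m$,*
$$\inf_{w\ge0,\ \sum_i w_i=1}\ \mathbf E\,\mathcal E_{D_0}(A_w)\ge c\,m^{-\gamma(\alpha)}.$$

*Proof* See Appendix A.2.

The infimum covers every $k$-NN classifier. It also covers weights chosen with knowledge of $D_0$, or from data independent of $S$.

### 3.2 The seconded vote

> **Algorithm 1** The seconded vote $B_{K,\lambda}$
>
> **input** An odd integer $K\ge3$ and a real $\lambda>0$. Let $\kappa(a)$ be the smallest odd integer that is at least $Ka^\lambda$. We require $\kappa(K)\le m$.
>
> **output**
> $$B_{K,\lambda}(x)=\operatorname{sign}\sum_{a\le K,\ a\text{ odd}}2^a\big(2h_a(x)+h_{\kappa(a)}(x)+h_{\kappa(K)}(x)\big).$$

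This is a weighted majority vote with fixed nonnegative weights. The geometric weights are the classical encoding of a decision list (Rivest, 1987) as a threshold function. The vote examines $h_K,h_{K-2},\dots,h_1$ in turn, and adopts the first verdict $h_a$ that is seconded by $h_{\kappa(a)}$ or by $h_{\kappa(K)}$. It can therefore overrule the largest neighborhood only through a unanimous run of small ones. The shorter that run is, the larger the neighborhood that must second it.

### 3.3 Guarantees

The first bound needs no assumption on $D$. Its proof is valid in any separable metric space.

**Theorem 2** *If $x$ is $(p,\Delta)$-interior with $\Delta>0$, then*
$$\Pr\big(B_{K,\lambda}(x)\ne g^*(x)\big)\le \frac{C}{\sqrt K}\,\frac{e^{-K\Delta^2/4}}{(K\Delta^2)^{1/(2\lambda)}}+2\exp\Big(-\frac{\Delta^2}{6}\Big(\frac{mp}{4K}\Big)^{1/\lambda}\Big)+e^{-mp/8},$$
*where $C$ depends only on $\lambda$.*

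When $\Delta$ is of order $K^{-1/2}$, the classifier $h_K$ can err with constant probability, however large $p$ is. The first term above is then only of order $K^{-1/2}$. Integrating over $x$ gives our main upper bound.

**Theorem 3** *Let $\frac1{1+\alpha}<\lambda<\frac d2$. Then*
$$\sup_{D\in\mathcal D}\mathbf E\,\mathcal E_D(B_{K,\lambda})\le C\Big[\Big(\frac Km\Big)^{1/d}+K^{-(2+\alpha)/2}\Big].$$
*For $K$ of order $m^{2/(2+d(2+\alpha))}$, the right-hand side is at most $Cm^{-\gamma(\alpha+1)}$.*

*Proof* Theorems 2 and 3 are proved in Appendix A.3.

An admissible $\lambda$ always exists, and $\lambda=1$ is admissible whenever $d\ge3$. The parameters can be learned without knowing $\alpha$.

**Corollary 1** *Use half of the sample to build all the well-defined votes $B_{K,\lambda}$ with $K\in\{3,9,27,\dots\}$ and $\lambda=1-1/i$, for integers $2\le i\le\ln m$. Select the one with the fewest errors on the other half. For large $m$, its expected excess risk is at most $Cm^{-\gamma(\alpha+1)}$ on $\mathcal D$.*

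*Proof* Fix $i$ with $1-1/i>1/(1+\alpha)$. For large $m$, one candidate with this $i$ attains the rate of Theorem 3. There are $O(\ln^2m)$ candidates. By Hoeffding's inequality, selection adds $O(\sqrt{\ln\ln m/m})$ to the expected risk, which is negligible because $\gamma(\alpha+1)<1/2$. ∎

## 4 Optimality among All Combinations of the Voters

One might hope to do better with negative weights, with weights learned from $S$, or with a nonlinear stacking method. The next theorem excludes all of these at once.

**Theorem 4** *For every large $m$, there is $D\in\mathcal D$ such that*
$$\mathop{\mathbf E}_{S\sim D^m}\ \min_{\psi}\ \mathcal E_D\big(\psi(h_1,\dots,h_m)\big)\ge c\,m^{-\gamma(\alpha+1)},$$
*where the minimum is over all maps $\psi:\{-1,0,1\}^m\to\{-1,+1\}$.*

*Proof* See Appendix A.4.

The minimum is inside the expectation, so $\psi$ may depend on both $D$ and $S$. The bound thus applies to MinCq and P-MinCq on these voters, with any constraint and any tuning. Theorems 3 and 4 together show that the optimal rate is exactly $m^{-\gamma(\alpha+1)}$, and that fixed nonnegative weights attain it.

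## 5 The Role of the Harmonic Constraint

Rescaling makes the seconded vote $\mathbf P$-aligned, but it may make all margins very small. The constraint matters when the *total weight* $\sum_kw_k$ stays bounded away from zero. This quantity is the margin of an example that every voter classifies correctly.

**Theorem 5** *Let $P_k$ be proportional to $k^{-\theta}$ on $\{1,\dots,m\}$, with $\theta\ge0$.*

*(i) Suppose $\theta=1$. For every $\epsilon>0$ there is $c_0>0$ such that, for all large $m$, some fixed $w$ with $0\le w_k\le P_k$ and $\sum_kw_k\ge c_0$ satisfies*
$$\sup_{D\in\mathcal D}\mathbf E\,\mathcal E_D(B_w)\le m^{-\gamma(\alpha+1)+\epsilon}.$$

*(ii) Suppose $\theta\neq1$. For every $c_0>0$ there are $D\in\mathcal D$ and $c_1>0$ such that, for all large $m$, every $\mathbf P$-aligned vote with $\sum_kw_k\ge c_0$ satisfies $\mathbf E\,\mathcal E_D(B_w)\ge c_1$. Here $w$ may depend on $S$.*

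*Proof* See Appendix A.5.

The case $\theta=0$ is the constraint of MinCq, and $\theta=1$ is the choice of Bellet et al. They motivated it by its median, which is of order $\sqrt m$. Our proof uses a different property: it gives the same mass to ranges of $k$ of the same logarithmic length, which leaves room to detect long runs.

## 6 Extension to Sample-Compressed Voters

Fix $s\ge1$ and split $S$ into $s$ blocks of size $n=\lfloor m/s\rfloor$. Let $h_k^{(i)}$ be the $k$-NN classifier built on block $i$. The seconded vote becomes the sign of
$$V=\sum_{a\le K,\ a\text{ odd}}(2s)^a\,v_a,\qquad v_a=\frac2s\sum_{i=1}^sh_a^{(i)}+h^{(1)}_{\kappa(a)}+h^{(1)}_{\kappa(K)}.\tag{1}$$
For $s=1$, this is Algorithm 1.

**Theorem 6** *For fixed $s$ and large $m$, the following hold.*

*(i) Theorem 4 holds for functions of all the $h_k^{(i)}$, with exponent $\gamma(\alpha+s)$.*

*(ii) If $\frac s{1+\alpha}<\lambda<\frac d2$, the vote (1) with a suitable $K$ has expected excess risk at most $Cm^{-\gamma(\alpha+s)}$ on $\mathcal D$.*

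*(iii) For every $s$, some function of the $h_k^{(i)}$ has expected excess risk at most $Cm^{-\gamma(\alpha+s)}\ln m$ on $\mathcal D$.*

*Proof* See Appendix A.4 for (i), and Appendix A.3 for (ii) and (iii).

Splitting the sample gives each voter less data, yet it improves the exponent of the vote. The reason is that $s$ independent walks all keep their sign for $K$ steps with probability of order $K^{-s/2}$.

## 7 Conclusion and Future Research

Under the conditions of Definition 1, weighted majority votes of the $k$-NN classifiers are polynomially better than tuning or nonnegative averaging. The gain is exactly one unit of noise exponent, and no other way of combining these voters gains more.

Three questions remain. First, our optimal vote is selected by validation, and we have not shown that the quadratic objective of P-MinCq finds a vote with the optimal rate. Second, we do not know the best rate of weighted majority votes over $s>d(1+\alpha)/2$ blocks. Third, our results concern rates, and the behavior of the seconded vote at practical sample sizes has yet to be tested.

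## A Appendices

### A.1 Tools

A *walk of drift $\Delta$* is a sum $W_k$ of $k$ i.i.d. signs of mean $\Delta\in[0,1]$. Besides standard concentration inequalities and the local and central limit theorems for binomial variables, we use three classical facts.

- **Reflection** (Feller, 1968, Ch. III). For drift $0$ and $j\ge0$, we have $\Pr(\max_{k\le n}W_k\le j)\le C(j+1)/\sqrt n$.
- **Ballot theorem** (Feller, 1968, Ch. III). Put $j$ positive and $j'<j$ negative signs in uniformly random order. All partial sums are positive with probability $(j-j')/(j+j')$.
- **Besicovitch's theorem** (Mattila, 1995, Theorem 2.7). Suppose that each point of a bounded subset of $\mathbb R^d$ is the center of a given closed ball of radius at most $1$. Then countably many of these balls cover the set, with no point in more than $C(d)$ of them.

**Lemma 1** *Let $x$ be $(p,\Delta)$-interior, and compute the $T_k$ from $n$ i.i.d. examples. There is a coupling with a walk of drift $\Delta$ such that, with probability at least $1-e^{-np/8}$,*
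$$g^*(x)T_k(x)\ge W_k\quad\text{for all }k\le np/2.$$

*Proof* By symmetry, assume $g^*(x)=1$. Encode an example by $\zeta=U$ if $Y=1$, and by $\zeta=2-U$ if $Y=-1$. Increasing $\zeta$ moves a positive example away from $x$, then flips its label, then moves the negative example closer. Hence every $T_k$ is nonincreasing in each $\zeta_i$. For $q\in[0,1]$,
$$\Pr(\zeta\le q)=\frac{q+G_x(q)}2,\qquad\Pr(\zeta\ge2-q)=\frac{q-G_x(q)}2.$$
Moreover, $G_x(q)\ge\Delta\min(q,p)-(q-p)_+$. Equality holds for the model in which $Y$ has mean $\Delta$ when $U\le p$ and equals $-1$ otherwise. So $\zeta$ is stochastically larger in that model, and we can couple the two samples so that all its $T_k$ are smaller or equal.

In that model, the sorted labels form a walk of drift $\Delta$ as long as $U\le p$. By Chernoff's bound, at least $np/2$ examples have $U\le p$, except with probability $e^{-np/8}$. ∎

**Lemma 2** *For a walk of drift $\Delta$, let $F_u$ be the event that $W_k\le0$ for some $k\ge u$. Then $\Pr(F_u)\le e^{-u\Delta^2/2}$. For positive integers $l,K$ and $u\ge K$,*
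$$\Pr\big(F_u\text{ and }W_k\le0\text{ for all }l\le k\le K\big)\le C\sqrt{l/K}\;e^{-u\Delta^2/2}.$$

*Proof* Consider a path of length $k$ with $k_+$ positive steps and $k_-\ge k_+$ negative steps. Its likelihood ratio with respect to drift $0$ is
$$(1+\Delta)^{k_+}(1-\Delta)^{k_-}\le(1-\Delta^2)^{k/2}\le e^{-k\Delta^2/2}.$$
Decompose each event according to the first $k\ge u$ with $W_k\le0$. This bounds its probability by $e^{-u\Delta^2/2}$ times its probability under drift $0$.

If $l\le K/2$, reflection after time $l$ bounds the latter probability for the second event by $C\,\mathbf E(|W_l|+1)/\sqrt{K-l}\le C\sqrt{l/K}$. If $l>K/2$, the bound $1$ suffices. ∎

**Lemma 3** *Let $D\in\mathcal D$ and $p(x)=\rho(x)^d/(2^dL)$. There is a function $\Delta(x)\in[0,1]$ such that almost every $x$ is $(p(x),\Delta(x))$-interior and, for all $t,r>0$,*
$$\int|\eta|\,\mathbf I[\Delta(x)<t,\ \rho(x)\le r]\,d\nu\le Ct\min(t^\alpha,r).$$

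*Proof* The boundary condition gives $\rho>0$ almost everywhere. Let $\Delta(x)$ be the infimum of the $\nu$-averages of $|\eta|$ over closed balls centered at $x$ with radius in $(0,\rho(x)/2]$. On these balls $g^*(x)\eta=|\eta|$ almost everywhere, and the largest has mass at least $p(x)$.

The inequality of Definition 2 therefore holds when $q$ is the mass of one of these balls. By taking limits, it also holds for open balls and for radius zero. Finally, $G_x$ is affine between the masses of the open and closed balls of a given radius. So $x$ is $(p(x),\Delta(x))$-interior.

Each $x$ with $\Delta(x)<t$ and $0<\rho(x)\le r$ is the center of such a ball $H$ with $\int_H|\eta|\,d\nu<t\,\nu(H)$. Markov's inequality gives $\nu(H)\le2\nu(H\cap\{|\eta|\le2t\})$. Also, $\rho\le3r/2$ on the part of the support in $H$. For a Besicovitch subfamily, the noise and boundary conditions then give $\sum\nu(H)\le C\min(t^\alpha,r)$. The integral is at most $t\sum\nu(H)$. ∎

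For $t\in\{2,1,\frac12,\dots\}$, we call $\Lambda_t=\{t/2\le\Delta(x)<t\}$ a *layer*. By Lemma 3, the set $\{\Delta(x)=0\}$ contributes nothing to the excess risk. For every nonincreasing $f\ge0$, the lemma also gives
$$\int_{\Lambda_t}|\eta|\,d\nu\le Ct^{1+\alpha},\qquad\int_{\Lambda_t}|\eta|f(\rho)\,d\nu\le Ct\int_0^\infty f(r)\,dr.\tag{2}$$

### A.2 Proof of Theorem 1

**The upper bound.** By Lemmas 1 and 2, $h_k$ errs at a $(p,\Delta)$-interior point with probability at most
$$e^{-k\Delta^2/2}+e^{-mp/8}+\mathbf I[mp<2k].$$
Summing over the layers with (2) gives $C[k^{-(1+\alpha)/2}+(k/m)^{1/d}]$. The stated $k$ balances the two terms.

**The distribution $D_0$.** Let $\nu$ be uniform, and let $H$ be the cube of side $1/(4\sqrt d)$ centered in $[0,1]^d$. Let $z\in[0,1]$ be the first coordinate on $H$, rescaled. Set $\eta=z^{1/\alpha}/2$ on $H$ and $\eta=-1$ elsewhere. This distribution belongs to $\mathcal D$.

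Let $x\in H$ be within distance $t$ of a face of $H$. There is $A=A(d)$ such that the mean label on every sphere around $x$ of radius at least $At$ is at most $-1/6$. Indeed, a sphere of radius greater than $1/4$ misses $H$. A sphere of radius in $[At,1/4]$ lies in the unit cube and, for large $A$, has at most $55\%$ of its area in $H$. Given the distances to $x$, the labels are independent, with these spherical means.

Fix $w$. Let $V=\sum_iw_iy_{(i)}$, and let $K$ be the least index with $w_1+\dots+w_K\ge1/8$.

**Points near the face $z=1$.** Take $t=c(K/m)^{1/d}$, with $c$ so small that a ball of radius $At$ contains on average at most $K/16$ examples. Let $x\in H$ be within $t$ of this face. By Markov's inequality, its $K$-th neighbor is within $At$ with probability at most $1/16$. Hence
$$\mathbf Ey_{(i)}\le\tfrac1{32}-\tfrac{15}{96}=-\tfrac18\quad\text{for }i\ge K.$$
The earlier neighbors have mean label at most $1/2$ and total weight less than $1/8$. Thus $\mathbf EV\le-3/64$, and $V\ge-1$ gives $\Pr(V<0)\ge3/64$. These points have $\eta\ge c$, so they contribute at least $c(K/m)^{1/d}$.

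**Points near the face $z=0$.** Take $t=cK^{-\alpha/2}$, and let $x\in H$ be at distance between $t/2$ and $t$ from this face. For small $c$, all spherical means are at most $\delta=1/(64\sqrt K)$. Since $w\ge0$, the variable $V$ is stochastically smaller than $\delta+Z$, where $Z=\sum_iw_i(\xi_i-\delta)$ and the $\xi_i$ are i.i.d. signs of mean $\delta$.

Let $\sigma^2=\mathbf EZ^2=(1-\delta^2)\|w\|_2^2$. We have $\mathbf EZ^4\le3\sigma^4$, so Hölder's inequality gives $\mathbf EZ_-=\frac12\mathbf E|Z|\ge\sigma/(2\sqrt3)$. By the Paley–Zygmund inequality,
$$\Pr\big(Z\le-\sigma/(4\sqrt3)\big)\ge1/48.$$
By Cauchy–Schwarz, $\|w\|_2\ge1/(8\sqrt K)=8\delta$, which implies $\sigma/(4\sqrt3)>\delta$. Hence $\Pr(V<0)\ge1/48$. These points contribute at least $ct^{1+1/\alpha}\ge cK^{-(1+\alpha)/2}$.

For every $K$, the larger of the two contributions is at least $cm^{-\gamma(\alpha)}$. ∎

### A.3 Proof of the upper bounds (Theorems 2, 3, 6(ii) and 6(iii))

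We treat the vote (1) for general $s$. Each $v_a$ is a multiple of $2/s$ with $|v_a|\le4$, and consecutive weights have ratio $4s^2$. Since $4/(4s^2-1)<2/s$, *the sum $V$ has the sign of the nonzero $v_a$ of largest index.*

**The pointwise bound.** Let $x$ be $(p,\Delta)$-interior. By symmetry, assume $g^*(x)=1$. Put $y=(np/4K)^{1/\lambda}$. We prove
$$\Pr(V\le0)\le CK^{-s/2}(K\Delta^2)^{-s/(2\lambda)}e^{-K\Delta^2/4}+2se^{-y\Delta^2/6}+se^{-np/8}.\tag{3}$$
For $s=1$, this is Theorem 2.

Apply Lemma 1 to each block, which gives independent walks $W^{(i)}$. The last term of (3) accounts for the failure of a coupling. Since $\kappa(a)\le2Ka^\lambda$, the couplings cover all $k\le\kappa(a)$ whenever $a\le y$. If $y<1$, the bound is trivial.

*Case $1\le y<K$.* Let $a$ be the largest odd integer not exceeding $y$, so that $a\ge y/3$. By Lemma 2, all the walks are positive from time $a$ on, except with probability $se^{-y\Delta^2/6}$. In that event, $h_k^{(i)}=1$ for all $i$ and all $a\le k\le\kappa(a)$. Therefore $v_{a'}\ge0$ for $a'\ge a$, and $v_a\ge2$. Hence $V>0$.

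*Case $y\ge K$.* The couplings now cover every voter in (1). Suppose $V\le0$.

Some odd $a\le K$ has $h^{(1)}_{\kappa(a)}=-1$. Otherwise $h^{(1)}_K=h^{(1)}_{\kappa(1)}=1$ and $h^{(1)}_{\kappa(K)}=1$, which would give $v_K>0$. Take the largest such $a$. For odd $a'\in(a,K]$,
$$v_{a'}=2+\frac2s\sum_ih^{(i)}_{a'}\ge0.$$
Since $V\le0$, all these terms vanish. So every walk is negative at the odd times in $(a,K]$, and hence nonpositive at all times in $(a,K]$.

Let $l\ge2$ be the power of two with $l/2\le a<l$. All $s$ walks are nonpositive on $[l,K]$, and $W^{(1)}$ is negative at the time $\kappa(a)\ge K(l/2)^\lambda$. By Lemma 2 and independence, the probability that this occurs for some $l$ is at most
$$C\sum_{l=2,4,8,\dots}(l/K)^{s/2}\exp\big(-K\Delta^2(l/2)^\lambda/2\big).$$
Write $z=K\Delta^2$ and factor out $e^{-z/4}$. The remaining dyadic sum satisfies $\sum_ll^{s/2}e^{-z(l/2)^\lambda/4}\le Cz^{-s/(2\lambda)}$. This proves (3).

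**Integration.** By (2), the first term of (3) contributes on the layer $\Lambda_t$ at most
$$CK^{-(1+\alpha+s)/2}\,(\sqrt K\,t)^{1+\alpha-s/\lambda}\,e^{-Kt^2/16}.$$
Since $\lambda>s/(1+\alpha)$, the sum over layers is at most $CK^{-(1+\alpha+s)/2}$.

On $\Lambda_t$, the second term is at most $2s\exp(-c(\rho/r_t)^{d/\lambda})$, where $r_t=(K/(mt^{2\lambda}))^{1/d}$. By (2), it contributes at most
$$Ctr_t=C(K/m)^{1/d}\,t^{1-2\lambda/d}.$$
Since $\lambda<d/2$, the sum over layers is at most $C(K/m)^{1/d}$. The third term contributes $Cm^{-1/d}$ in the same way. Altogether,
$$\mathbf E\,\mathcal E_D(\operatorname{sign}V)\le C\big[(K/m)^{1/d}+K^{-(1+\alpha+s)/2}\big].$$
Take $K$ of order $m^{2/(2+d(1+\alpha+s))}$. Then $\kappa(K)=o(m)$, and the bound is $Cm^{-\gamma(\alpha+s)}$. This proves Theorems 3 and 6(ii).

**Proof of Theorem 6(iii).** Keep this $K$. Find the smallest $a\in\{1,3,9,\dots\}$ with $Ka\le n$ such that the $h_k^{(i)}$ agree for all $i$ and all odd $k\in[a,Ka]$. Output their common value, or $+1$ if no such $a$ exists.

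Let $a^*$ be the largest power of $3$ with $Ka^*\le np/2$. When the couplings hold, an error requires one of two events. Either some walk is nonpositive at a time $k\ge a^*$, or all walks are nonpositive on $[a,Ka]$ for some $a\le a^*$. By Lemma 2, the error probability is at most
$$CK^{-s/2}e^{-K\Delta^2/2}\ln m+2se^{-np\Delta^2/(12K)}+se^{-np/8}.$$
This bound is trivial if $a^*$ does not exist.

By (2), the first term integrates to at most $CK^{-(1+\alpha+s)/2}\ln m$. The other terms contribute at most $C(K/m)^{1/d}$ on each layer, because $d\ge2$. There are $O(\ln m)$ layers with $t\ge1/m$, and the remaining layers contribute $O(1/m)$. ∎

### A.4 Proof of the lower bounds (Theorems 4 and 6(i))

We construct two kinds of points, with opposite Bayes labels, at which the voters produce identical outputs. Set
$$\omega=1+\alpha+s,\quad N=\lceil m^{\gamma(\alpha+s)}\rceil,\quad p=\frac1{20dN^d},\quad K=np,\quad\Delta=K^{-1/2}.$$
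Then $K\asymp m^{2/(2+d\omega)}$ and $N\asymp K^{\omega/2}$. Since $d\omega>4$, we have $Kp=K^2/n\to0$.

**The distribution.** Divide the unit cube into $N^d$ cells, each of mass $N^{-d}$. In units of the side of a cell, put $\tau=1/(4\sqrt d)$ and $\zeta=1/(32d)$. A cell with center $o$ carries uniform mass on each of $2d+1$ disjoint balls of radius $\zeta$: a *core* centered at $o$, and $2d$ *shields* centered at $o\pm\tau e_j$. There are three types of core.

- The $N^{d-1}$ cells along one face have *clear* cores, of mass $p$, with $\eta=1$.
- Another $\lfloor\Delta^\alpha N^d/2\rfloor$ cells have *noisy* cores, of mass $2p$, with $\eta=-\Delta$.
- The remaining cores have mass $2p$ and $\eta=-1$.

The shields have $\eta=-1$ and share the remaining mass of their cell equally. Each has mass at least $9p$.

The minimal mass condition holds. For $r\le C/N$, a ball of radius $r$ around a point of the support captures mass at least $cr^d$ from the core or shield containing that point. For larger $r\le1$, it contains at least $c(rN)^d$ whole cells.

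The noise condition holds because $|\eta|\in\{\Delta,1\}$ and $\nu(|\eta|=\Delta)\le\Delta^\alpha$. Finally, $\nu(\rho\le r)$ is zero for $r<c/N$, and is always at most $r+2/N$. So $D\in\mathcal D$.

**The votes beyond a core.** Let $x$ lie in a core. Its neighbors in that core come first, because $\tau>4\zeta$. All shields of its cell come before any other core.

Consider another cell, whose center is at distance $R\ge1/2$ from $x$ in cell units. One of the directions $\pm e_j$ has inner product at least $R/\sqrt d$ with the vector from that center to $x$. The distance from $x$ to the center of the corresponding shield is then at most
$$\big(R^2-2\tau R/\sqrt d+\tau^2\big)^{1/2}\le R-\frac{\tau}{2\sqrt d}=R-4\zeta.$$
So this whole shield comes before the core of its cell.

Let $\mathcal G$ be the event that, in every block, each core contains at most $4K$ examples and each shield contains more than $4K$. By Chernoff's bound, $\Pr(\mathcal G)\ge1-CN^de^{-cK}\to1$.

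Suppose $\mathcal G$ holds, and a given block has $j$ positive examples in the core of $x$. From the end of that core until another core is reached, $T_k=2j-k$. From then on, $k>8K\ge2j$. Also $T_k<0$, since each core that has been entered is outweighed by a completed shield of its own cell. It follows that, if $T_k>0$ throughout the core of $x$, then
$$h_k(x)=\operatorname{sign}(2j-k)\quad\text{for all }k\le n.\tag{4}$$

**Coinciding outputs.** Let $\mathcal J$ be the set of integers in $[K+\sqrt K,K+2\sqrt K]$. For $\mathbf j\in\mathcal J^s$, let $E(x,\mathbf j)$ be the event that, for every block $i$:

- the core of $x$ contains exactly $j_i$ positive examples and at most $K$ negative ones;
- all partial sums within that core, in order of distance to $x$, are positive.

By (4), on $\mathcal G\cap E(x,\mathbf j)$ the whole vector of outputs at $x$ is determined by $\mathbf j$.

For $x$ in a clear core, the local limit theorem gives $\Pr E(x,\mathbf j)\ge cK^{-s/2}$.

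For $x$ in a noisy core, consider one block. The number of positive examples is binomial with mean $K-\sqrt K$, so it equals $j_i$ with probability at least $c/\sqrt K$. Given this, the number of negative examples is binomial, with mean at most $K+\sqrt K$ and variance $(1+o(1))K$. It is therefore at most $K$ with probability at least $c$. Given both counts, the labels are in uniformly random order. By the ballot theorem, all partial sums are positive with probability at least $1/(3\sqrt K)$. The blocks are independent, so $\Pr E(x,\mathbf j)\ge cK^{-s}$.

Let $a_{\mathbf j}$ and $b_{\mathbf j}$ be the $\nu$-masses of the points $x$ for which $E(x,\mathbf j)$ holds, in clear and in noisy cores respectively. Then
$$\mathbf Ea_{\mathbf j}\ge cN^{-1}K^{-s/2},\qquad\Delta\,\mathbf Eb_{\mathbf j}\ge c\Delta^{1+\alpha}K^{-s}\ge cN^{-1}K^{-s/2}.\tag{5}$$
On $\mathcal G$, any $\psi$ gives the same label to these two sets, whose Bayes labels are opposite. The sets for different $\mathbf j$ are disjoint. Therefore, on $\mathcal G$,
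$$\min_\psi\mathcal E_D\ge\sum_{\mathbf j\in\mathcal J^s}\min(a_{\mathbf j},\Delta b_{\mathbf j}).\tag{6}$$

**Concentration.** Fix $\mathbf j$ and one of the two types of core, of mass $q\le2p$. The corresponding variable $a_{\mathbf j}$ or $b_{\mathbf j}$ equals $q\Sigma$, with $\Sigma=\sum_HZ_H$. Here $Z_H\in[0,1]$ is the fraction of the core $H$ on which $E(x,\mathbf j)$ holds. It depends only on the examples in $H$, and it vanishes if some block has more than $3K$ of them.

In one block, the ratio of the joint probability of counts $u,u'$ in two cores to the product of their marginal probabilities is
$$\frac{(n-u)!\,(n-u')!}{n!\,(n-u-u')!}\cdot\frac{(1-2q)^{n-u-u'}}{(1-q)^{2n-u-u'}}\le(1-q)^{-(u+u')}.$$
For $u,u'\le3K$, this is at most $1+o(1)$, because $Kp\to0$. Given the counts, the contents of the two cores are independent. Hence $\mathbf E[Z_HZ_{H'}]\le(1+o(1))\mathbf EZ_H\,\mathbf EZ_{H'}$, and
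$$\operatorname{Var}\Sigma\le\mathbf E\Sigma+o(1)(\mathbf E\Sigma)^2.$$

For clear cores, $\mathbf E\Sigma\ge cN^{d-1}K^{-s/2}$. For noisy cores, $\mathbf E\Sigma\ge cN^dK^{-\alpha/2-s}$. Both bounds tend to infinity, since $d\ge2$ and $N\asymp K^{\omega/2}$.

By Chebyshev's inequality, $a_{\mathbf j}$ and $b_{\mathbf j}$ are at least half their means with probability tending to one, uniformly in $\mathbf j$. Taking expectations term by term in (6) and using (5),
$$\mathbf E\min_\psi\mathcal E_D\ge c\,|\mathcal J|^sN^{-1}K^{-s/2}\ge c/N\ge c\,m^{-\gamma(\alpha+s)}.\qquad∎$$

### A.5 Proof of Theorem 5

We need a version of Lemma 2 that tolerates a few dissenting voters. Define
$$\Omega(l,K)=\sum_{l<k\le K,\ k\text{ odd}}\frac{\mathbf I[W_k>0]}k.$$

**Lemma 4** *For every $\epsilon\in(0,1)$ there are $\delta,C>0$ such that, for every nonnegative drift and all $1\le l\le K$,*
$$\Pr\big(\Omega(l,K)\le\delta\ln K\big)\le CK^\epsilon\sqrt{l/K}.$$

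*Proof* By monotonicity, we may assume drift $0$. Fix a large even integer $A$, and put
$$n_i=\lceil\max(l,4A)\rceil A^i,\qquad\Omega_i=\Omega(n_i,n_{i+1}),\qquad\phi_i=1+|W_{n_i}|/\sqrt{n_i}.$$
Let $\mathbf E_i$ denote expectation given the walk up to time $n_i$. Until $A$ is chosen, $C$ is an absolute constant.

By reflection, the walk stays below $\sqrt{n_i}$ throughout $[n_i,n_{i+1}/2]$ with conditional probability at most $C\phi_i/\sqrt A$. Otherwise, consider the first time in this interval at which it is at least $\sqrt{n_i}$. By Kolmogorov's inequality, it then stays positive for $\lfloor n_i/A\rfloor$ further steps, except with probability $1/A$. In that case $\Omega_i\ge1/(4A^2)$. With $\beta=4A^2\ln A$, we obtain
$$\mathbf E_ie^{-\beta\Omega_i}\le C\phi_i/\sqrt A.$$

Next, $\phi_{i+1}\le1+\phi_i/\sqrt A+\xi$, where $\xi=|W_{n_{i+1}}-W_{n_i}|/\sqrt{n_{i+1}}$. Hoeffding's inequality gives $\mathbf E_i(\xi-\sqrt{2\ln A})_+\le C/A$. Therefore
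$$\mathbf E_i\big[e^{-\beta\Omega_i}\phi_{i+1}\big]\le C\sqrt{\ln A/A}\;\phi_i\le A^{-(1-\epsilon)/2}\phi_i,$$
once $A$ is large enough.

Iterate over all $i$ with $n_{i+1}\le K$, using $\phi_i\ge1$ and $\mathbf E\phi_0\le2$. This gives $\mathbf Ee^{-\beta\Omega(l,K)}\le C_A(l/K)^{(1-\epsilon)/2}$. Markov's inequality with $\delta=\epsilon/(2\beta)$ concludes the proof. ∎

**Proof of (i).** Fix a small $\epsilon>0$, with $\delta$ as in Lemma 4. Take an integer $J\ge1/\epsilon$ and $M\ge\max(4,1+1/\delta)$. Choose $K$ as in Theorem 3, and put $R=K^{1/J}$.

For $1\le j\le2J$, let $I_j$ be the set of odd integers in $(R^{j-1},R^j]$. Let $g_j$ be the average of the $h_k$ over $I_j$, with weights proportional to $1/k$. Consider
$$V=\sum_{j=1}^JM^j\,(2g_j+g_{J+j}+g_{2J}).$$
Each sum $\sum_{k\in I_j}1/k$ is of order $\ln m$. So the coefficient of $h_k$ is at most $C/(k\ln m)$, while the coefficients sum to at least $4$. Multiplying by a constant gives $0\le w_k\le P_k$ and $\sum_kw_k\ge c_0$.

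Let $x$ be $(p,\Delta)$-interior, with $g^*(x)=1$ by symmetry. Put $u=2\ln m/\Delta^2$, and suppose $mp\ge2KR^2u$. By Lemmas 1 and 2, except with probability $2/m$, the coupling holds and $h_k=1$ for all $u\le k\le mp/2$.

Let $i$ be the least integer with $R^{i-1}\ge u$. Then $R^{i-1}\le Ru$ and $R^{J+i}\le mp/2$. Hence $g_j=1$ for $i\le j\le\min(J+i,2J)$. There are three cases.

- If $i\le J$, the brackets with $j\ge i$ are nonnegative, and bracket $i$ is at least $2$. So $V\ge2M^i-4M^i/(M-1)>0$.
- If $J<i\le2J$, put $i'=i-J$. The brackets with $j\ge i'$ equal $2(1+g_j)\ge0$, and the earlier terms sum to at least $-4M^{i'}/(M-1)$. Thus $V\le0$ forces $(1+g_j)/2\le1/(M-1)\le\delta$ for all $i'\le j\le J$. Since $W_k\le T_k$, this implies $\Omega(R^{i'-1},K)\le\delta\ln K$. By Lemma 4, this has probability at most $CK^\epsilon\sqrt{Ru}/K$.
- If $i>2J$, then $Ru\ge K^2$, and the same probability bound holds trivially.

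The last two cases require $Ru\ge K$. For every $(p,\Delta)$-interior point, the error probability is therefore at most
$$\frac{CK^\epsilon\sqrt{Ru}}K\,\mathbf I[Ru\ge K]+\mathbf I[mp<2KR^2u]+\frac2m.$$
By (2) and $d\ge2$, the first two terms contribute on each layer at most
$$CK^{\epsilon}(R\ln m)^{(1+\alpha)/2}K^{-(2+\alpha)/2}+C\big(KR^2\ln m/m\big)^{1/d}.$$
There are $O(\ln m)$ layers with $t\ge1/m$, and the others contribute $O(1/m)$. Since $R\le K^\epsilon$, the expected excess risk is at most $m^{-\gamma(\alpha+1)+(3+\alpha)\epsilon}$ for large $m$. Rescaling $\epsilon$ proves (i).

**Proof of (ii).** Let $I$ be a set of indices with $\sum_{k\notin I}P_k<c_0/2$. If $h_k(x)=-1$ for all $k\in I$, then every admissible $w$ satisfies
$$\sum_kw_kh_k(x)\le-\sum_kw_k+2\sum_{k\notin I}P_k<0.$$
In both cases below, $\nu$ is uniform.

If $\theta<1$, take $I=\{k\ge\delta m\}$ for a small fixed $\delta$. Let $\eta=1$ on a ball of mass $\delta/4$, and $\eta=-1$ elsewhere. With probability tending to one, the sample has fewer than $\delta m/2$ positive labels. The whole ball is then misclassified.

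If $\theta>1$, take $I=\{k\le k_0\}$ for a large fixed $k_0$, and let $\eta\equiv1/2$. At every point, the first $k_0$ labels are all negative with probability $4^{-k_0}$. The expected excess risk is therefore at least $4^{-k_0}/2$. ∎
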